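# A Constant Fraction of the Maximin Share in Offline Perpetual Voting with Mutual Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

When a voting body makes many decisions, each member can ask that a fair number of them go her way. Gafni and Golan measure this by the *adaptive maximin share*: an agent splits the decisions into bundles, and an adversary chooses which agent decides each bundle. They attain this share for up to four agents with binary decisions, and ask whether it can be approximated well in general.

We give a positive answer in the offline setting, for any number of options per decision. We assume that decisions have equal weight and that preferences are *mutual*: on each decision, any two agents value each other's votes equally. This covers single-choice ballots and distance-based preferences. We prove that some outcome gives every agent $1/50$ of her share, however many agents, decisions and options there are. For agents with large shares the factor improves to $1/4-\varepsilon$, and a constant loss remains necessary. In the original binary model we achieve $1/2$ in polynomial time. No positive factor is possible if mutuality is dropped, or if agents weigh the decisions individually.

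## 1 Introduction

A committee that settles every question by majority may never let a large minority prevail. Perpetual voting addresses this by judging a whole series of decisions at once. The basic individual guarantee is proportional: each of $n$ agents should get her way on about $1/n$ of the $m$ decisions. This promises little in a large electorate, and nothing when agents outnumber decisions, even to an agent who nearly always agrees with everyone.

Gafni and Golan (2024) propose a benchmark that takes agreement into account, the adaptive maximin share $MMS^{adapt}$. For binary decisions they attain it online with three agents and offline with four. They also show that it cannot be attained online with seven or more agents, and that Maximum Nash Welfare may deliver only an $O(1/n)$ fraction of it. They close by asking whether any method, online or offline, gives a good approximation. For private goods, the corresponding constant-factor guarantee is due to Procaccia and Wang (2014). We prove one for offline voting.

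### 1.1 Our Approach

We allow any number of options and graded utilities, subject to two restrictions:

1. *Equal weights.* On each decision utilities lie in $[0,1]$, and an agent's own vote is worth $1$ to her.
2. *Mutuality.* On each decision, agent $i$ values the vote of agent $a$ as much as $a$ values the vote of $i$.

A random dictator gives every agent at least her share in expectation, so it is tempting to draw a new dictator for each decision. This can fail in a large electorate.

**Example 1.1.** Let the agents be the $q^2$ points of an affine plane of order $q$. There is one decision for each of the $q+1$ directions. Its options are the lines in that direction, and each agent values only the line through her. Any two agents agree on some decision, so every share is at least $1$.

Suppose an outcome gives each agent $p$ a utility $u_p\ge1$. Counting incidences and pairs of lines gives $\sum_p(u_p-1)=q$ and $\sum_pu_p(u_p-1)=q(q+1)$. Hence some $u_p$ equals $q+1$. Only a dictatorship gives everyone a positive fraction of her share.

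Other instances rule out every dictatorship, as when one agent always opposes all the others. We therefore combine the two approaches. An agent with the largest share, the *leader*, dictates some of her own bundles. Duality and mutuality show that this serves all but fewer than $m$ agents. The exceptions are few enough to be served by random decisions followed by individual repairs.

### 1.2 Our Results

Section 2 sets out the model. All our positive results are offline and assume equal weights.

In Section 3 we prove the main theorem: **every mutual instance has a $\frac1{50}$-$MMS^{adapt}$ outcome.** For agents whose share exceeds a constant depending only on $\varepsilon$, we can guarantee $1/4-\varepsilon$. Their guarantee approaches $1$ if some share is much larger than $\log n$. In contrast, there are mutual instances with all shares of order $\log n$ that force a constant-factor loss.

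In Section 4 we return to the binary model. A polynomial-time algorithm gives every agent half of the *largest* share. We also show that an additive loss of $O(\sqrt n)$ decisions is always achievable, and that this order is optimal for even $n$.

In Section 5 we show that no positive approximation exists for general approval ballots, or for binary decisions with individual weights.

### 1.3 Related Work

*Fair Public Decision-Making.* Conitzer, Freeman, and Shah (2017) and Aziz et al. (2023) give proportional individual guarantees for general additive utilities. On single-choice ballots these promise about $m/n$ decisions, whereas $MMS^{adapt}$ can be as large as $m$.

*Perpetual Voting.* Lackner (2020) introduced the framework, together with a quota based on the random dictator that cannot be approximated in general. Skowron and Górecki (2022) and Chandak, Goel, and Peters (2024) give guarantees to groups. Kozachinskiy, Shen, and Steifer (2025) bound individual dissatisfaction when conflicts between voters are limited. We place no limit on conflicts.

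*Fair Division with Externalities.* If "agent $a$ decides $j$" is read as "agent $a$ receives item $j$", then $MMS^{adapt}$ becomes the extended maximin share of Seddighin, Saleh, and Ghodsi (2021). They prove a $\beta/2$ approximation when the influence of one agent on another is the same for all items, and each agent puts weight at least $\beta$ on herself. In voting, agreement changes between decisions, and even under unanimity $\beta=1/n$. For envy-freeness with externalities, Connor et al. (2026) establish a $\Theta(\sqrt n)$ additive bound.

*Techniques.* We use duality for the assignment problem (Kuhn 1955) and the alteration method (Alon and Spencer 2016). We also use the basic-solution argument of Beck and Fiala (1981), in the form familiar from consensus halving (Goldberg et al. 2022).

## 2 Preliminaries

Two proofs are deferred to the appendix. We write $x^+=\max\{x,0\}$.

**Definition 2.1.** An *instance* has agents $[n]$ and decisions $[m]$. Decision $j$ has a finite set of options $O_j$. Agent $i$ has a utility function $v_{ij}:O_j\to[0,1]$ and a *vote* $M_i[j]\in O_j$ with $v_{ij}(M_i[j])=1$. An *outcome* $A$ selects one option per decision, and $u_i(A)=\sum_jv_{ij}(A[j])$.

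We say that $a$ *decides* $j$ when we set $A[j]=M_a[j]$. Let
$$s_j(i,a)=v_{ij}(M_a[j]),\qquad s(i,a;X)=\sum_{j\in X}s_j(i,a),\qquad s(i,a)=s(i,a;[m]).$$

**Definition 2.2.** An instance is *mutual* if $s_j(i,a)=s_j(a,i)$ for all $i,a,j$.

Single-choice ballots, where an agent values only her own vote, are mutual. With two options per decision they form the model of Gafni and Golan, and we call such instances *binary*. Distance-based preferences $v_{ij}(o)=f_j(\mathrm{dist}_j(M_i[j],o))$ are also mutual, for any metric on $O_j$ and any $[0,1]$-valued $f_j$ with $f_j(0)=1$. For example, all agents may approve the options within a common radius of their votes.

### 2.1 The Adaptive MMS

**Definition 2.3** (after Gafni and Golan 2024). The *share* of agent $i$ is
$$\mu_i=MMS_i^{adapt}=\max_{X_1,\dots,X_n}\ \min_{\sigma\in S_n}\ \sum_{k=1}^ns(i,\sigma(k);X_k),$$
where $X_1,\dots,X_n$ ranges over partitions of $[m]$ into possibly empty bundles. An outcome $A$ is *$\alpha$-$MMS^{adapt}$* if $u_i(A)\ge\alpha\mu_i$ for all $i$. The *random dictator share* is $RDS_i=\frac1n\sum_as(i,a)$.

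Gafni and Golan show by averaging that $RDS_i\ge\mu_i$. We need a refinement of their argument.

**Lemma 2.1.** For every agent $i$ and every set $P$ of at least $\min\{m,n\}$ agents,
$$\frac1{|P|}\sum_{a\in P}\sum_j\min\{s_j(i,a),\mu_i\}\ge\mu_i.$$
In particular, $RDS_i\ge\mu_i$.

*Proof.* An optimal partition for $i$ has at most $\min\{m,n\}$ nonempty bundles. Assign them to members of $P$ by a uniformly random injection. Every such assignment gives $i$ at least $\mu_i$, and this remains true if the contribution of each decision is capped at $\mu_i$. Each decision goes to a uniform member of $P$, so the claim follows by taking expectations. ∎

## 3 Approximation of Adaptive MMS with Mutual Preferences

**Theorem 3.1.** Every mutual instance has a $\frac1{50}$-$MMS^{adapt}$ outcome.

We treat $n\le m$ first, and then the main case $n>m$.

### 3.1 Few Agents

A *partial outcome* settles some decisions and leaves the others *open*. Suppose agent $i$ has a target $t_i$ and gets utility $U_i$ from the settled decisions. Her *need* is
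$$N_i=\lceil(t_i-U_i)^+\rceil.$$
Letting her decide $N_i$ open decisions meets her target and lowers nobody's utility. We call this a *repair*.

A set of agents can be repaired whenever the number of open decisions is at least their total need. For a random partial outcome it suffices that this inequality hold in expectation, since it then holds in some realization.

**Lemma 3.1.** Let $U\ge0$ be a random variable with mean $y$, let $t\ge0$, and let $N=\lceil(t-U)^+\rceil$.

(a) If $t\le1$, then $N\le1$.

(b) If $t>1$, $y\ge4t$ and $\operatorname{Var}U\le y$, then $\mathbb EN\le\frac12$.

(c) If $U$ is a sum of independent $[0,1]$-valued variables, $0<\varepsilon\le\frac14$ and $t\le(1-\varepsilon)y$, then $\mathbb EN\le2\varepsilon^{-2}e^{-\varepsilon^2y/4}$.

*Proof.* Part (a) is immediate.

For (b), note that $y\ge2(t+1)$. When $U<t$,
$$N\le t+1-U\le(t+1)(1-2U/y)\le(t+1)(1-U/y)^2.$$
The last expression also bounds $N=0$ when $U\ge t$. Thus $\mathbb EN\le(t+1)\operatorname{Var}U/y^2\le\frac12$.

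For (c), the Chernoff bound gives $\mathbb EN\le(y+1)e^{-\varepsilon^2y/2}$, and $(y+1)e^{-\varepsilon^2y/4}\le1+4/(e\varepsilon^2)\le2\varepsilon^{-2}$. ∎

Every sum of independent $[0,1]$-valued variables satisfies the variance condition in (b).

**Theorem 3.2.** Every instance with $n\le m$, mutual or not, has an outcome with $u_i\ge RDS_i/8$ for all $i$.

*Proof.* Set $t_i=RDS_i/8$. Create $m$ seats. Each agent occupies one personal seat, and each of the other $m-n$ seats gets an independent uniformly random occupant. The personal seats of agents with $t_i\le1$ are active. Every other seat is active independently with probability $\frac12$.

Match decisions to seats by a uniformly random bijection. A decision at an active seat is decided by the occupant, and the other decisions stay open. Agents with $t_i\le1$ then have need $0$.

Consider an agent with $t_i>1$. Each decision is decided by any given agent with probability at least $\frac1{2m}\left(1+\frac{m-n}n\right)=\frac1{2n}$. So $y=\mathbb EU_i\ge RDS_i/2=4t_i$.

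To bound the variance, let $Z_j$ be her utility from decision $j$. Let $z_{jh}$ be its mean given that $j$ gets seat $h$, and let $y_j=\frac1m\sum_hz_{jh}$. For $j\ne k$,
$$\mathbb E[Z_jZ_k]=\frac1{m(m-1)}\sum_{h\ne h'}z_{jh}z_{kh'}\le\frac m{m-1}\,y_jy_k.$$
By Cauchy–Schwarz, $\sum_{j\ne k}y_jy_k\le\frac{m-1}my^2$. Since $Z_j^2\le Z_j$, we get $\mathbb EU_i^2\le y+y^2$, that is, $\operatorname{Var}U_i\le y$.

Her expected need is therefore at most $\frac12$, and her personal seat supplies $\frac12$ of an open decision in expectation. So all agents can be repaired. ∎

### 3.2 Many Agents

Fix a mutual instance. Let the *leader* $\ell$ be an agent with the largest share $\mu$, which we may assume is positive. Let $X_1,\dots,X_n$ be an optimal partition for her.

**Definition 3.1.** A *certificate* is a pair $r,c\in\mathbb R^n_{\ge0}$ such that
$$s(\ell,a;X_k)\ge r_k-c_a\quad\text{for all bundles }k\text{ and agents }a.$$
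Write $K(\theta)=|\{k:r_k>\theta\}|$ and $C(\theta)=|\{a:c_a>\theta\}|$. The *value* of the certificate is
$$\sum_kr_k-\sum_ac_a=\int_0^\infty\big(K(\theta)-C(\theta)\big)\,d\theta.$$
It is *trimmed* if $C(0)<K(0)$. Its *dissenters* are the agents in $D=\{a:c_a>0\}$, and the other agents are its *followers*.

**Lemma 3.2.** There is a certificate of value $\mu$. Any certificate of positive value can be replaced by a trimmed one without decreasing its value or increasing any $r_k$. A trimmed certificate satisfies $r_k\le|X_k|$ for all $k$, and $|D|\le K(0)-1\le m-1$.

*Proof.* Against the partition $X_1,\dots,X_n$, the adversary solves an assignment problem with optimum $\mu$. An optimal dual solution gives $r,c$ that satisfy the inequalities and have value $\mu$. Adding one constant to all $2n$ numbers makes them nonnegative.

To trim a certificate of positive value, let $\theta_0$ be the least $\theta\ge0$ with $K(\theta)>C(\theta)$. Replace each entry $x$ of $r$ and $c$ by $(x-\theta_0)^+$. The result is a certificate, because
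$$(r_k-\theta_0)^+-(c_a-\theta_0)^+\le(r_k-c_a)^+\le s(\ell,a;X_k).$$
It is trimmed, and the part of the integral we discarded is nonpositive.

In a trimmed certificate $C(0)<n$, so some follower $a$ exists, and $r_k\le s(\ell,a;X_k)\le|X_k|$. In particular, bundles with $r_k>0$ are nonempty, so $K(0)\le m$. ∎

A certificate bounds what the other agents can do for the leader. Mutuality turns it into a bound on what she can do for them:
$$\text{if $\ell$ decides all of $X_k$, then agent $a$ gets at least $(r_k-c_a)^+$ from $X_k$.}\tag{1}$$
Thus the leader serves all followers at once, however many there are. The next lemma chooses her bundles so that the dissenters can still be served.

**Lemma 3.3.** Let $(r,c)$ be a certificate of value $V$, and let $0\le\lambda\le V$. There is a set $B\subseteq\{k:r_k>0\}$ with $\sum_{k\in B}r_k\ge\lambda/2$ such that every agent $a$ satisfies at least one of the following:

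(i) $s(a,\ell)\ge V-\lambda$;

(ii) a uniformly random dictator gives $a$ expected utility at least $\mu_a/2$ on the decisions outside $\bigcup_{k\in B}X_k$.

*Proof.* By continuity, there is a $\theta$ with $\int_0^\theta(K-C)=\lambda$. If $c_a\le\theta$, then (1) gives
$$s(a,\ell)\ge\sum_k(r_k-\theta)^+=\int_\theta^\infty K\ge V-\lambda,$$
which is (i).

For each of the other $C(\theta)$ agents $a$, let $b_{ak}=\frac1n\sum_{a'}s(a,a';X_k)$, so that $\sum_kb_{ak}=RDS_a$. Consider the polytope
$$\Big\{x\in[0,1]^n:\ \sum_kb_{ak}x_k=\tfrac12RDS_a\ \text{ for all $a$ with }c_a>\theta\Big\}.$$
It contains $(\frac12,\dots,\frac12)$, so it has a vertex $x$. At most $C(\theta)$ coordinates of $x$ are fractional.

Let $B_0=\{k:x_k=0\}$ and $B_1=\{k:x_k=1\}$. For each of these agents, each of the two sets carries at most half of $\sum_kb_{ak}$. So either choice of set gives (ii). Moreover,
$$\sum_{k\in B_0\cup B_1}r_k\ge\sum_k\min\{r_k,\theta\}-\theta\,C(\theta)\ge\int_0^\theta(K-C)=\lambda,$$
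where the second inequality holds because $C$ is nonincreasing. Take the set with the larger sum, and discard its indices with $r_k=0$. ∎

Before proving the main theorem, we outline the remaining difficulty. There may be $m-1$ dissenters, each needing a decision of her own, and we must also find room for the leader.

If the leader's relevant bundles have at least two decisions each, counting provides this room. If much of the certificate rests on singleton bundles, we use $n>m$ instead. Lemma 2.1 then applies to a panel that excludes the dissenter herself. This gives her two sources of utility, her own decisions and those of others, and the second source frees a constant fraction of the decisions.

*Proof of Theorem 3.1.* By Theorem 3.2 and Lemma 2.1 we may assume $n>m$. Let $\alpha=\frac1{50}$ and $t_a=\alpha\mu_a$. Take a trimmed certificate of value at least $\mu$. Let $\rho$ be the sum of $r_k$ over the singleton bundles.

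*Case 1: Some singleton bundle has $r_k\ge\alpha\mu$.*

The leader decides this bundle, which serves the followers by (1). Each of the at most $m-1$ dissenters decides one other decision. She gets at least $1\ge r_k\ge\alpha\mu$.

*Case 2: Every singleton bundle has $r_k<\alpha\mu$, and $\rho\ge17\alpha\mu$.*

Sort the singleton bundles by decreasing $r_k$. Pair the first with the second, the third with the fourth, and so on. Any selection of one bundle from each pair has total $r$-value at least that of the bundles in even positions, which is at least
$$(\rho-\alpha\mu)/2\ge8\alpha\mu.\tag{2}$$

Fix a panel $P\supseteq D$ of $m+1$ agents. Independently for each pair, activate its first decision with probability $\frac14$, its second with probability $\frac14$, and neither with probability $\frac12$. Activate every unpaired decision independently with probability $\frac14$. Each active decision is decided by an independent uniform member of $P$, and the rest stay open.

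A pair contains at most one active decision. Hence if every active decision earns a score in $[0,1]$, depending on the decision and on who decides it, the total score is a sum of independent $[0,1]$-valued variables. Its variance is at most its mean.

**Claim 3.1.** Every dissenter has expected need at most $\beta=\big(1.46-\frac1{2(m+1)}\big)^{-1}$.

*Proof.* Let $a\in D$. We may assume $\mu_a>0$. If $t_a>1$, then Lemma 2.1 gives $\mathbb EU_a\ge\mu_a/4\ge4t_a$, and so $\mathbb EN_a\le\frac12\le\beta$.

Suppose $t_a\le1$, so that $\mathbb EN_a=\Pr[U_a<t_a]$. Give an active decision $j$ the score $1$ if $a$ decides it, and the score $\min\{s_j(a,b)/\mu_a,1\}$ if some $b\ne a$ decides it. Let $S$ be the total score. Applying Lemma 2.1 to the $m$ agents of $P\setminus\{a\}$ gives
$$y:=\mathbb ES\ge\frac{m+m}{4(m+1)}=\frac12-\frac1{2(m+1)}>\alpha.$$
If $U_a<t_a\le1$, then $a$ decided nothing, and hence $S\le U_a/\mu_a<\alpha$. By Cantelli's inequality,
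$$\Pr[S<\alpha]\le\frac y{y+(y-\alpha)^2}\le\frac1{1+y-2\alpha}\le\beta.\qquad∎$$

The expected total need of the dissenters is at most $(m-1)\beta\le m/1.46\le11m/16$. The expected number of open decisions is $3m/4$. So in some realization, the number of open decisions exceeds the total need by at least $\lceil m/16\rceil$.

Fix this realization, and select one open decision from each pair. There are at most $m/2$ selected decisions. Let the leader decide the $\lceil m/16\rceil$ of them with the largest $r_k$, or all of them if there are fewer. By (2) their total $r$-value is at least $\alpha\mu$, which serves the followers. Enough open decisions remain to repair the dissenters.

*Case 3: $\rho<17\alpha\mu$.*

Set $r_k=0$ for all singleton bundles, and trim again. We now work with this new certificate. Its value is $V\ge33\alpha\mu$. Each of its $K=K(0)$ bundles with $r_k>0$ contains at least two decisions, and $|D|\le K-1$.

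Apply Lemma 3.3 with $\lambda=8\alpha\mu$, so that $V-\lambda\ge\mu/2$. The resulting set $B$ has at most $K$ bundles and total $r$-value at least $4\alpha\mu$. Let the leader decide the $\lceil K/4\rceil$ bundles of $B$ with the largest $r_k$, or all of $B$ if it is smaller. Every follower gets at least $\alpha\mu$.

The number of remaining decisions is at least
$$2\big(K-\lceil K/4\rceil\big)\ge\tfrac32(K-1)\ge\tfrac32|D|.$$
Independently, give each of them to the leader with probability $\frac16$, give it to a uniformly random agent with probability $\frac16$, and otherwise leave it open. At least $|D|$ decisions are open in expectation.

Under either alternative of Lemma 3.3, a dissenter $a$ has $\mathbb EU_a\ge\mu_a/12\ge4t_a$. By Lemma 3.1(a) and (b), her expected need is at most $1$. So all dissenters can be repaired. ∎

### 3.3 Large Shares

Much of the loss above comes from agents with small shares. For the others we can do better.

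**Theorem 3.3.** Let $0<\varepsilon<\frac14$ and $L=120\,\varepsilon^{-2}\ln(1/\varepsilon)$. In every mutual instance:

(a) Some outcome gives $u_i\ge(\frac14-\varepsilon)\mu_i$ to every agent with $\mu_i\ge L$.

(b) If the largest share is at least $20\,\varepsilon^{-3}\ln(n/\varepsilon)$, then some outcome gives $u_i\ge(1-3\varepsilon)RDS_i\ge(1-3\varepsilon)\mu_i$ to every agent with $RDS_i\ge L$.

*Proof.* Use the stated guarantees as targets, and give all other agents target $0$. Take a trimmed certificate of value at least $\mu$, and let $K=K(0)$. Note that the bound in Lemma 3.1(c) is at most $2\varepsilon^3\le\varepsilon^2/2$ when $y\ge L/6$.

(a) Apply Lemma 3.3 with $\lambda=\mu/2$. Let the leader decide the $\lceil(1-\varepsilon)|B|\rceil$ bundles of $B$ with the largest $r_k$. Every follower gets at least $(1-\varepsilon)\mu/4$.

Independently, leave each remaining decision open with probability $\varepsilon$. Otherwise give it, with equal probabilities, to the leader or to a uniformly random agent. Every agent $a$ then has $\mathbb EU_a\ge(1-\varepsilon)\mu_a/4$, and so $t_a\le(1-\varepsilon)\mathbb EU_a$.

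If there were no remaining decisions, then utilities equal their expectations and we are done. Otherwise there were at least $\max\{1,\lfloor\varepsilon K\rfloor\}\ge\varepsilon K/2$ of them, so at least $\varepsilon^2K/2$ decisions are open in expectation. Each of the fewer than $K$ dissenters has expected need at most $\varepsilon^2/2$, so all can be repaired.

(b) Independently, leave each decision open with probability $\varepsilon$, give it to the leader with probability $\varepsilon$, and otherwise give it to a uniformly random agent. Then $\mathbb EU_a\ge(1-2\varepsilon)RDS_a$, and so $t_a\le(1-\varepsilon)\mathbb EU_a$.

Each of the at most $m-1$ dissenters has expected need at most $\varepsilon^2/2$. By (1), a follower also has $\mathbb EU_a\ge\varepsilon\mu$, so her expected need is at most $2\varepsilon^{-2}(\varepsilon/n)^5\le\varepsilon/n$. The total is at most $\varepsilon m$, the expected number of open decisions. ∎

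The logarithm in part (b) is necessary, and the factor in part (a) cannot be replaced by $1-\varepsilon$.

**Theorem 3.4.** There are a constant $\delta>0$ and mutual instances with arbitrarily large $n$ in which all shares are $\Theta(\log n)$ and no outcome is $(1-\delta)$-$MMS^{adapt}$.

## 4 Guarantees for Binary Decisions

With two options, the leader's partition is needed only in the analysis.

**Theorem 4.1.** For a binary instance, one can compute in polynomial time an outcome that gives every agent at least $\frac12\max_i\mu_i$.

*Proof.* For each agent $\ell'$ and each $e\in\{0,\dots,n-1\}$, take the $(e+1)$-st smallest of the numbers $s(\ell',a)$, $a\in[n]$, and subtract $e$. Let $\gamma$ be the largest result, attained at $(\ell',e)$.

We claim that $\gamma\ge\mu$. The assignment problem in Lemma 3.2 has integer costs, so the certificate can be chosen integral, and trimming preserves this. Then $|D|\le\sum_ac_a$. Every follower $a$ therefore has $s(\ell,a)\ge\sum_kr_k\ge\mu+|D|$, and the pair $(\ell,|D|)$ proves the claim.

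Let $D'$ consist of $e$ agents who agree least with $\ell'$. Choose any set $J$ of $\gamma+e\le m$ decisions, and write the votes on $J$ as $\pm1$ vectors. Compute a vertex $x$ of
$$\{x\in[-1,1]^J:\langle M_a,x\rangle=0\text{ for all }a\in D'\}.$$
Replacing $x$ by $-x$ if necessary, assume $\langle M_{\ell'},x\rangle\ge0$. At most $e$ coordinates of $x$ differ from $\pm1$. Round each to a nearest sign, which changes every inner product by at most $e$. Use these signs on $J$, and let $\ell'$ decide everything else.

Every agent in $D'\cup\{\ell'\}$ wins at least $(|J|-e)/2=\gamma/2$ decisions in $J$. In particular, the outcome differs from $M_{\ell'}$ on at most $e+\gamma/2$ decisions. Every agent outside $D'$ agrees with $\ell'$ on at least $\gamma+e$ decisions, and so keeps at least $\gamma/2$. ∎

We can also determine the additive loss. In particular, no guarantee of the form "$MMS^{adapt}$ up to a constant number of decisions" is possible.

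**Theorem 4.2.** Every binary instance has an outcome with $u_i\ge\mu_i-O(\sqrt n)$ for all $i$. For every sufficiently large even $n$, there is a binary instance in which every outcome has $u_i\le\mu_i-\Omega(\sqrt n)$ for some $i$.

## 5 Guarantees without Mutuality or Equal Weights

We first drop mutuality, and allow arbitrary approval ballots, that is, utilities in $\{0,1\}$.

**Theorem 5.1.** For every $\alpha>0$ and every integer $t\ge1$, there is an instance with approval ballots in which all shares are at least $t$ and no outcome is $\alpha$-$MMS^{adapt}$.

*Proof.* Let $m$ be a multiple of $3$ with $m\ge3t$ and $\alpha m/3>t-1$. Let $n$ be large and even. Each decision has one option per agent, namely her vote, which she approves. Half of the agents are *objectors*, and the others are *selective*.

Split all agents into pairs, and assign to each pair a distinct objector from outside it. This objector approves everything except the votes of that pair. If she forms three equal bundles, at most two go to the pair. So her share is at least $m/3$.

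For each selective agent $i$ and each $a\ne i$, independently draw a uniform set of $t$ decisions. Agent $i$ approves the vote of $a$ on exactly these decisions. A single bundle shows that $\mu_i\ge t$.

If some agent decides more than $m-t$ decisions, then the objector of her pair gets at most $t-1<\alpha m/3$. Fix any other outcome. At least $n/2-m$ selective agents decide nothing. Each of them, independently, gets utility $0$ with probability at least $\binom mt^{-m}$. There are only $n^m$ outcomes. For large $n$, a union bound therefore gives ballots under which every such outcome leaves some selective agent with $0$. ∎

Next we keep two options, but let each agent choose which decisions she cares about. Her utility is the number of those decisions that she wins, and her share is defined from this utility as before.

**Theorem 5.2.** With two options per decision and individual weights in $\{0,1\}$, there is a profile in which every share is at least $1$ and every outcome gives some agent utility $0$.

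*Proof.* The decisions are bits $x^1_k,x^2_k,x^3_k,z_k$ for $k\in\mathbb Z_9$. Consider the $27$ equations
$$x^h_k+z_k+x^1_{k+1}=0\pmod2,\qquad h\in\{1,2,3\},\ k\in\mathbb Z_9.$$
Their solutions are the vectors $W(y)$, for $y\in\{0,1\}^9$, given by $x^1=x^2=x^3=y$ and $z_k=y_k+y_{k+1}$. Every agent will vote according to a solution.

For each equation and each of its four satisfying patterns, create an agent who cares only about those three bits. She votes some $W(y)$ with that pattern. There are $108$ such agents and each has $128$ choices of $y$, so we can make their votes distinct.

Such an agent gets $0$ exactly on the complementary pattern, which violates her equation. So every solution gives her at least $1$, and her share is at least $1$. Conversely, every outcome that violates an equation gives one of these agents $0$.

For each $y$, create one more agent, who cares about the $27$ bits $x^h_k$ and votes $W(\bar y)$, where $\bar y$ is the complement of $y$. She gets $0$ under $W(y)$. Let her put $x^1,x^2,x^3$ in three different bundles. Only an agent voting $W(y)$ gives her $0$ on one of these bundles, and there are at most two such agents. So her share is at least $1$. ∎

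## 6 Discussion

For equally weighted decisions and mutual preferences, all agents can simultaneously get a constant fraction of $MMS^{adapt}$, at any size of the electorate. Mutuality is needed only when agents outnumber decisions, and it enters the proof only through (1).

We have not optimized the constants, and the best factor remains open even for binary decisions. Theorem 3.1 uses an optimal partition of the leader, so it is an existence result. We do not know whether a constant factor can be computed efficiently in every mutual instance. Finally, Theorem 5.2 rules out individual weights, but leaves open the case of unequal weights on which all agents agree.

## A Missing Proof for Section 3

*Proof of Theorem 3.4.* Let $\kappa$ be the absolute constant from Stage 3 below. Let $q$ be a sufficiently large constant integer, and let $\delta=1/q$. Let $m\to\infty$ through multiples of $q$, and put $n=2\lceil e^{2\kappa\delta^2m}\rceil$.

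*Stage 1: The instance.*

Each decision has one option per agent, so it suffices to specify a symmetric $s$ with $s_j(i,i)=1$. Match the agents into *rivals*, who value each other's votes at $0$. Each agent $a$ independently draws a uniform partition $X^a_1,\dots,X^a_q$ of $[m]$ into bundles of size $b=m/q$.

For every two distinct agents $i,a$ who are not rivals, independently do the following. Within each cell $X^i_k\cap X^a_{k'}$, pair up the decisions uniformly at random, leaving at most one over. In each pair, set $s_j(i,a)=1$ on a random member and $0$ on the other. Set $s_j(i,a)=\frac12$ on leftovers.

On each bundle of $i$, every agent except her rival gives her at least $b/2$. Hence $(1-\delta)m/2\le\mu_i\le m$, and all shares are $\Theta(\log n)$. Since $1-2\delta<(1-\delta)^2$, it suffices to show that, with positive probability, every outcome gives some agent at most $(\frac12-\delta)m$.

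Let $A_a$ be the set of decisions that $a$ decides. If $|A_a|>2m/3$, then her rival gets less than $m/3$. Call all other outcomes *spread*.

*Stage 2: Spread outcomes cut across the bundles of their deciders.*

Define
$$\Delta(A)=\sum_{a,k}\min\big\{|X^a_k\cap A_a|,\ |X^a_k\setminus A_a|\big\}.$$
We claim that, with probability $1-o(1)$, every spread outcome has $\Delta(A)\ge m/100$.

Suppose $A$ is spread and $\Delta(A)<m/100$. Split the agents into two groups that decide sets $T_1,T_2$, each of size at least $m/3$. Call $X^a_k$ *held* if more than half of it lies in $A_a$. Fewer than $2q$ bundles are held. Let $S_g$ be the union of the held bundles of group $g$. Then $|S_1\triangle T_1|+|S_2\triangle T_2|\le\Delta(A)$, so
$$|S_1|,|S_2|\ge0.32m\qquad\text{and}\qquad|S_1\cap S_2|\le0.01m.\tag{3}$$

Now fix any two lists of bundle indices $(a,k)$ that use disjoint sets of agents. Their unions are independent, and each is uniform given its size. By Hoeffding's inequality for sampling without replacement, they satisfy (3) with probability at most $e^{-m/100}$. The number of choices with at most $2q$ indices in total is at most $(2nq+1)^{2q}=e^{4\kappa\delta m+O(1)}$. For large $q$, the claim follows by a union bound.

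*Stage 3: Some agent loses.*

Fix an outcome $A$. Condition on the partitions of its deciders, and suppose they give $\Delta(A)\ge m/100$. At least $n-2m$ agents are neither deciders nor rivals of deciders, and their utilities are conditionally independent.

Let $i$ be one of them. Call a pair in the pairing for $\{i,a\}$ *cut* if exactly one of its members lies in $A_a$. Let $Q\le m$ be the number of cut pairs, summed over all $a$. Given the pairings, $u_i(A)-m/2$ is a sum of $Q$ independent uniform $\pm\frac12$ variables.

A bundle $X^a_k$ contains at least $(b-q)/2$ pairs, and by symmetry all its two-element subsets are equally likely to be pairs. If $x=|X^a_k\cap A_a|$ and $b\ge2q$, its expected number of cut pairs is therefore at least
$$\frac{(b-q)\,x(b-x)}{b(b-1)}\ge\frac14\min\{x,b-x\}.$$
Thus $\mathbb EQ\ge m/400$, and $Q\ge m/800$ with probability at least $1/800$.

For such $Q$, small $\delta$ and large $m$, the standard entropy lower bound on a binomial coefficient shows that the sum is at most $-\delta m$ with probability at least $(Q+1)^{-1}e^{-4(\delta m+1)^2/Q}$. So for an absolute constant $\kappa$ and all large $m$,
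$$\Pr\big[u_i(A)\le(\tfrac12-\delta)m\big]\ge e^{-\kappa\delta^2m}\ge n^{-1/2}.$$
The probability that this happens to no agent is at most $e^{-(n-2m)/\sqrt n}=o(n^{-m})$. A union bound over the $n^m$ outcomes, together with Stage 2, completes the proof. ∎

## B Missing Proof for Section 4

*Proof of Theorem 4.2.* (Upper bound.) We use the following consequence of Spencer (1985) and Lovász, Spencer, and Vesztergombi (1986). For every $M\in\{\pm1\}^{n\times m}$ and $x\in[-1,1]^m$, some $x'\in\{\pm1\}^m$ satisfies $\|M(x-x')\|_\infty=O(\sqrt n)$. Taking $x$ to be the average vote gives $u_i(x')\ge RDS_i-O(\sqrt n)\ge\mu_i-O(\sqrt n)$.

(Lower bound.) The decisions form $G$ blocks. Each agent has a label $\varphi\in[6]^G$, and $\varphi_g$ is her *type* in block $g$. Let $n_{g,t}$ be the number of agents of type $t$ in block $g$. For each of the ten splits of $[6]$ into two triples, block $g$ contains $n/2$ decisions on which one triple opposes the other.

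*Stage 1: The shares.*

Seen from type $t$, the ten splits are the edges of the complete graph on the other five types. This graph is the union of two edge-disjoint $5$-cycles. An agent of type $t$ can therefore divide the block into $n$ bundles, each a $5$-cycle. In each bundle she agrees five times with her own type and twice with every other type. Every assignment then gives her $2n+3n_{g,t}$. Merging bundles across blocks, an agent with label $\varphi$ has share at least $\sum_g(2n+3n_{g,\varphi_g})$.

*Stage 2: Every block has an error.*

We will ensure that $n_{g,1}$ is odd and $n_{g,3}$ is even. Given an outcome, let $\xi_g(t)$ be the utility of type $t$ in block $g$, minus $2n+3n_{g,t}$. Each of the block's $5n$ decisions pleases three types, so $\sum_t\xi_g(t)=15n-15n=0$. Any two types disagree on $3n$ decisions, an even number, so their utilities have the same parity. Hence $\xi_g(1)-\xi_g(3)$ is odd. Thus each $\xi_g$ is a nonzero integer vector with sum zero.

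*Stage 3: The errors add up for some agent.*

Fix any such vectors $\xi_1,\dots,\xi_G$. For uniform $\varphi\in[6]^G$, let $S=\sum_g\xi_g(\varphi_g)$. Its summands are independent, have mean zero, and have variances $\nu_g^2\ge\frac13$. Put $\nu^2=\sum_g\nu_g^2\ge G/3$.

Since $\xi_g(t)^2\le6\nu_g^2$, we have $\mathbb ES^4\le6\nu^4$. Hölder's inequality gives $\mathbb E|S|\ge\nu/\sqrt6$, so $\mathbb E(-S)^+>\nu/5$. By Cauchy–Schwarz, $\Pr[S\le-\nu/10]>\frac1{100}$.

Under the indicator encoding of labels in $\mathbb R^{6G}$, these events are halfspaces, so they form a family of VC dimension at most $6G+1$. The $\varepsilon$-net theorem (Haussler and Welzl 1987; see Alon and Spencer 2016) states that, for a family of VC dimension $d$, some $O\big(\frac d\varepsilon\log\frac1\varepsilon\big)$ points meet every member of measure greater than $\varepsilon$. Hence one set $\Phi$ of $O(G)$ labels meets all these events.

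Choose $G=\Theta(n)$ so that $|\Phi|\le(n-2)/2$. Repeat labels of $\Phi$ to obtain a list of length exactly $(n-2)/2$, and create two agents for each entry. Add two agents with labels $(1,\dots,1)$ and $(2,\dots,2)$. The parity condition of Stage 2 then holds in every block. So every outcome leaves some agent at least $\frac1{10}\sqrt{G/3}=\Omega(\sqrt n)$ below her share. ∎
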